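\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts, amsmath, amsthm, amssymb, algorithm, algpseudocode, hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ot}{\widetilde{O}}

\title{Optimal $\ell_p$ CUR Decompositions in Deterministic Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider entrywise $\ell_p$ low rank approximation of an $n\times d$ matrix $A$ from its own columns and rows. For $1\le p<2$, Mahankali and Woodruff gave a randomized polynomial time algorithm that selects $\Ot(k\log d)$ columns spanning an $\Ot(k^{1/p-1/2})$-approximation to the best rank-$k$ error. Their right factor is unrestricted. Forcing it into the span of a few rows of $A$ by known methods squares the approximation factor.

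We show that this second loss can be avoided. For $1\le p\le 2$ and any fixed $\eps>0$, we give a deterministic polynomial time algorithm that finds $\lceil(1+\eps)k\rceil$ columns $C$, as many rows $R$, and a matrix $U$ such that
$$\|A-CUR\|_p\le O(k^{1/p-1/2})\min_{\rank(L)\le k}\|A-L\|_p .$$
The factor is optimal up to a constant, even if only columns are selected. For $\ell_1$ CUR decompositions, it replaces the published factor $\poly(k)\log d$ by $O(\sqrt k)$. We also obtain this guarantee with $\rank(U)\le k$ in randomized time $2^{\Ot(k)}+\poly(nd)$. Finally, we show that for every $1\le p\le\infty$, the best possible factor for a CUR decomposition with $2k$ columns and $2k$ rows is $\Theta(k^{|1/p-1/2|})$.
\end{abstract}

\tableofcontents

\section{Introduction}

In entrywise $\ell_p$ low rank approximation, the input is a matrix $A\in\R^{n\times d}$ and an integer $k\ge1$. The goal is to compete with
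$$\OPT=\min_{\rank(L)\le k}\|A-L\|_p,\qquad\text{where}\qquad \|M\|_p=\Big(\sum_{i,j}|M_{ij}|^p\Big)^{1/p}.$$
For $p=2$ the singular value decomposition (SVD) solves the problem. Smaller values of $p$ give outlying entries less influence, but the case $p=1$ is NP-hard \cite{GV18}. Approximation schemes are known for small $k$ \cite{BBB19,MW21,ABH26}, with running times exponential in $k$.

It is often useful to build the approximation out of the data. \emph{Column subset selection} asks for an approximation $CX$, where $C$ consists of a few columns of $A$. A \emph{CUR decomposition} asks for more: an approximation $CUR$, where $R$ consists of a few rows of $A$. Both large factors then inherit the sparsity and meaning of the input, and only the small matrix $U$ is new. In the Frobenius norm, the two problems have essentially the same answer. A constant factor approximation is possible with $O(k)$ columns \cite{BDM14}, and also with $O(k)$ columns and $O(k)$ rows \cite{BW14}. See \cite{DMM08,CK20} for related work.

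For $p<2$, column subset selection was developed in \cite{SWZ17,CGK17,DWZ19,SWZ19}. Mahankali and Woodruff \cite{MW21} determined the right power of $k$. They obtained a factor $\Ot(k^{1/p-1/2})$ in polynomial time with $\Ot(k\log d)$ columns. They also extended a lower bound of Song, Woodruff and Zhong \cite{SWZ17} to show that the exponent cannot be improved with $\Ot(k)$ columns. Woodruff and Yasuda \cite{WY23} later reduced the factor for $p=1$ to $O(\sqrt{k\log\log k})$, and obtained $O(k^{1/2-1/p})$ for $p>2$. Streaming and online versions appear in \cite{JLL21,WY24}.

Less is known about CUR decompositions for $p<2$. The algorithm of \cite{SWZ17} has factor $\poly(k)\log d$ for $p=1$. One can do better by taking the columns $C$ from \cite{MW21} and then sampling rows according to the Lewis weights of $C$, as in \cite{SWZ17}. Each stage compares an $\ell_p$ norm with an $\ell_2$ norm, and the two losses multiply. The resulting factor is $k^{2/p-1}$ up to logarithms, which is linear in $k$ when $p=1$. This leaves the following question.
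\begin{center}
{\it {\bf Question 1:} Can the approximation factor $k^{1/p-1/2}$ be achieved in polynomial time\\ when both the columns and the rows must be selected from $A$?}
\end{center}

\subsection{Our Results}

\subsubsection{$\ell_p$ CUR Decompositions for $1\le p\le2$}

We answer Question 1 affirmatively. Let $k<m\le 2k$, and write $m=(1+\eps)k$. Our main result, Theorem \ref{thm:main}, is a deterministic polynomial time algorithm that selects at most $m$ columns and at most $m$ rows, and achieves
$$\|A-CUR\|_p\le O\big(\eps^{-1-1/p}\,k^{1/p-1/2}\big)\cdot\OPT .$$
Taking $X=UR$ recovers the column subset selection theorem of \cite{MW21}, with no randomness and no logarithmic factors in either the error or the number of columns. The main point, however, is that restricting the rows as well costs only a constant factor. Table \ref{table:results} gives a comparison for $p=1$.

\begin{table}[h]
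\centering\small
\begin{tabular}{|c c c c c|}
\hline
Paper & Columns & Rows & Approximation Factor & Time\\
\hline
\cite{MW21} & $O(k\log k\log d)$ & -- & $O(\sqrt k\log^{3/2}k)$ & $\poly(nd)$\\
\cite{WY23} & $O(k\log\log k\log^2 d)$ & -- & $O(\sqrt{k\log\log k})$ & $\poly(nd)$\\
\hline
\cite{SWZ17}$^\dagger$ & $O(k\log k)$ & $O(k\log k)$ & $\poly(k)\log d$ & $\mathrm{nnz}(A)+(n+d)\poly(k)$\\
\cite{MW21} with \cite{SWZ17} & $\Ot(k\log d)$ & $\Ot(k\log d)$ & $\Ot(k\sqrt{\log d})$ & $\poly(nd)$\\
\hline
Theorem \ref{thm:main} & $2k$ & $2k$ & $O(\sqrt k)$ & $\poly(nd)$, deterministic\\
Theorem \ref{thm:rankk}$^\dagger$ & $2k$ & $2k$ & $O(\sqrt k)$ & $2^{\Ot(k)}+\poly(nd)$\\
\hline
\end{tabular}
\caption{Subset selection in the entrywise $\ell_1$ norm. A dash means that the right factor is unrestricted. A dagger means that $\rank(U)\le k$. Algorithms are randomized unless marked otherwise.}
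\label{table:results}
\end{table}

\subsubsection{A Middle Factor of Rank $k$}

Like the algorithm of \cite{MW21}, our main algorithm is bicriteria, since $U$ may have rank larger than $k$. Theorem \ref{thm:rankk} removes this slack. It uses $2k$ columns and $2k$ rows, has $\rank(U)\le k$, and keeps the factor $O(k^{1/p-1/2})$. Its running time is $2^{\Ot(k)}+\poly(nd)$. We do not know whether this can be done in polynomial time.

\subsubsection{Tight Bounds for All $p$ - Appendices \ref{app:large} and \ref{app:lower}}

For every $1\le p\le\infty$, we show that every matrix has a CUR decomposition with $2k$ columns, $2k$ rows, $\rank(U)\le k$, and factor $O(k^{|1/p-1/2|})$. For $p>2$ we claim existence only. We also show that $O(k)$ columns cannot give a factor $o(k^{|1/p-1/2|})$. This sharpens the lower bounds of \cite{SWZ17,MW21,WY23}, which lose a factor $k^{o(1)}$.

The case $p=\infty$ is classical in numerical analysis. Osinsky and Zamarashkin \cite{OZ18} obtain the factor $4k$ using $2k-1$ rows and columns and a middle factor of rank $k$; see Ullrich \cite{Ull26} for a recent refinement. If the middle factor may have rank $2k$, a bound of order $\sqrt k$ can also be extracted from their singular value estimate. Their $U$ is computed from the intersection of $C$ and $R$, whereas ours may depend on all of $A$.

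\subsection{Our Techniques}

Let $1\le p\le2$ and $\theta=1/p-1/2$. Let $L$ be an optimal rank-$k$ approximation of $A$.

\paragraph{Paying for the Change of Norm Only Once.}
Suppose $L$ is close in $\ell_p$ both to the column span of $C$ and to the row span of $R$. To combine these facts, one would apply a projection on one side to the error on the other. Projections onto $k$-dimensional subspaces of $\ell_p$ may need norm of order $k^\theta$, and this is the source of the second loss.

We measure the two errors in a stronger way. We divide entry $(i,j)$ by $(a_ib_j)^\theta$, for probability vectors $a$ and $b$, and take the Frobenius norm. This dominates the $\ell_p$ norm. We show that suitable columns approximate $L$ to within $O(k^\theta)\OPT$ even in this stronger sense, although $A$ itself need not be that close to any low rank matrix. The weights for the column problem and the row problem differ, but averaging them costs a factor of at most $2$. After that, both errors live in one Euclidean space, where projections are contractions. The errors therefore add.

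\paragraph{Replacing the Unknown Optimum.}
An algorithm does not know $L$. Substituting an arbitrary $O(k^\theta)$-approximation for $L$ would bring back the factor $k^{2\theta}$. We instead find a matrix $B$ of rank slightly above $k$ such that $A-B=F+E$. Here $F$ has weighted Frobenius norm $O(k^\theta)\OPT$, and $\|E\|_p=O(\OPT)$. Selection magnifies $E$ by $O(k^\theta)$, but it magnifies $F$ only by a constant.

To find $B$, we choose the weights to minimize the product of the leading singular values of the rescaled matrix, and then truncate the SVD. This is a two-sided relative of Lewis's change of density \cite{Lew78,CP15}. The same product, maximized over submatrices, is the projective volume of \cite{OZ18}.

\paragraph{Splitting the Residual.}
The selection step needs $F$, $E$ and the weights explicitly. We find them by a local search in the style of matrix scaling. It adjusts the weight of each row and column until that weight is comparable to the loss the row or column carries. Every stopping point is within a constant factor of optimal, by a charging argument like the one for vertex cover. The actual selection is then done by the sparsification lemma of Boutsidis, Drineas and Magdon-Ismail \cite{BDM14}, which builds on \cite{BSS12} and was used for Frobenius norm CUR in \cite{BW14}.

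\subsection{Paper Outline}

Section \ref{sec:main} presents the polynomial time algorithm and its analysis. Section \ref{sec:rankk} reduces the rank of $U$ to $k$. Appendix \ref{app:large} treats $p>2$, and Appendix \ref{app:lower} proves the lower bound.

\section{Optimal $\ell_p$ CUR Decompositions via Diagonal Scaling}\label{sec:main}

\subsection{Preliminaries: Notation, Weighted Norms and Sparsification}

We write $M^i$ and $M_j$ for row $i$ and column $j$ of $M$, and $M^+$ for its pseudoinverse. Its singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, padded with zeros. Its Frobenius, operator and Schatten norms are $\|M\|_F$, $\|M\|_\op$ and $\|M\|_{S_q}$. For a vector $a$, $D_a$ is the diagonal matrix with diagonal $a$. Constants hidden by $O(\cdot)$ in the proofs are absolute. Running times count operations on real numbers, including powers and logarithms, and the SVD is treated as a polynomial time primitive.

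In Sections \ref{sec:main} and \ref{sec:rankk}, we assume $1\le p\le 2$ and set
$$\frac1q=1-\frac1p,\qquad \theta=\frac1p-\frac12=\frac12-\frac1q .$$
Note that $0\le2\theta\le1$ and $2\theta+1/q=1/p$. We fix an optimal matrix $L$ of rank at most $k$.

\begin{definition}[Weights and Rescaled Matrices]
A \emph{weight vector} has positive entries whose sum is at most $1$. For any positive vectors $a,b$, let $M[a,b]=D_a^{-\theta}MD_b^{-\theta}$. Let $H(M)=\inf\|M[a,b]\|_F$, where the infimum is over weight vectors $a,b$.
\end{definition}

Since $\sum_{i,j}a_ib_j\le1$ for weight vectors and $1/p=1/2+\theta$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|M\|_p\le H(M).
\end{equation}
If $a'\ge\delta a$ and $b'\ge\delta b$ entrywise, then $M[a',b']$ is $M[a,b]$ multiplied on each side by a matrix of operator norm at most $\delta^{-\theta}$. Hence
\begin{equation}\label{eq:mix}
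\sigma_i(M[a',b'])\le\delta^{-2\theta}\sigma_i(M[a,b])\qquad\text{for all }i.
\end{equation}
In particular, averaging a pair of weight vectors with another pair at most doubles each singular value. Thus $H(M+N)\le2H(M)+2H(N)$. We also use the norm $\|K\|_{(r)}=(\sum_{i\le r}\sigma_i(K)^2)^{1/2}$. It equals $\|K\|_F$ when $\rank(K)\le r$, and we have
\begin{equation}\label{eq:kyfan}
\|K\|_{(r)}\le r^\theta\|K\|_{S_q},\qquad \sigma_r(K)\le r^{-1/q}\|K\|_{S_q}.
\end{equation}

The \emph{marginal weights} of a nonzero matrix $N\in\R^{n\times d}$ are
$$a_i=\frac12\Big(\frac{\|N^i\|_p^p}{\|N\|_p^p}+\frac1n\Big),\qquad b_j=\frac12\Big(\frac{\|N_j\|_p^p}{\|N\|_p^p}+\frac1d\Big).$$
For $N=0$ we take them to be uniform. The next lemma is the Schur test, interpolated with the trivial case $p=2$.

\begin{lemma}[Interpolated Schur Test]\label{lem:schur}
Let $u,v$ be positive vectors with $u_i\ge\|N^i\|_p^p$ and $v_j\ge\|N_j\|_p^p$ for all $i,j$. Let $\nu>0$ satisfy $\nu\ge\|N\|_p^p$. Then $\|N[u,v]\|_{S_q}\le\nu^{1/q}$. In particular, the marginal weights $a,b$ of $N$ satisfy $\|N[a,b]\|_{S_q}\le2\|N\|_p$.
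\end{lemma}
\begin{proof}
For $0\le\mathrm{Re}\,z\le1$, define
$$K(z)_{ij}=\mathrm{sgn}(N_{ij})\,|N_{ij}|^{p(1-z/2)}(u_iv_j)^{-(1-z)/2}.$$
If $\mathrm{Re}\,z=0$, then for complex vectors $x,y$ the Cauchy--Schwarz inequality gives
$$|x^*K(z)y|\le\Big(\sum_{i,j}|N_{ij}|^p\frac{|x_i|^2}{u_i}\Big)^{1/2}\Big(\sum_{i,j}|N_{ij}|^p\frac{|y_j|^2}{v_j}\Big)^{1/2}\le\|x\|_2\|y\|_2 .$$
So $\|K(z)\|_\op\le1$ on this line. If $\mathrm{Re}\,z=1$, then $\|K(z)\|_F\le\nu^{1/2}$. The three lines theorem for Schatten norms \cite[Chapter 2]{Sim05} now gives $\|K(2/q)\|_{S_q}\le(\nu^{1/2})^{2/q}$. Since $K(2/q)=N[u,v]$, this is the first statement.

For the second, assume $N\ne0$ and take $\nu=\|N\|_p^p$, $u=2\nu a$ and $v=2\nu b$. Then $\|N[a,b]\|_{S_q}\le(2\nu)^{2\theta}\nu^{1/q}\le2\nu^{1/p}$.
\end{proof}

\begin{lemma}[Dual Set Spectral-Frobenius Sparsification, from \cite{BDM14}]\label{lem:bdm}
Let $V\in\R^{r\times d}$ have orthonormal rows, let $c_1,\dots,c_d\ge0$, and let $m>r$ be an integer. Put $\gamma=1-\sqrt{r/m}$. In deterministic polynomial time, one can find $s_1,\dots,s_d\ge0$, at most $m$ of them nonzero, such that
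$$VD_sV^T\succeq\gamma^2I_r\qquad\text{and}\qquad\sum_js_jc_j\le\sum_jc_j .$$
\end{lemma}

When $m\ge d$, one simply takes $s_j=1$ for all $j$. Given the output of this lemma, the matrix $Z=D_s^{1/2}V^T(VD_sV^T)^{-1}$ satisfies
\begin{equation}\label{eq:Z}
VD_s^{1/2}Z=I_r,\qquad\|Z\|_\op\le1/\gamma .
\end{equation}
The inequality holds because $Z^TZ=(VD_sV^T)^{-1}$.

\subsection{$\ell_p$ CUR Algorithm and Analysis}

The following quantity measures how much a residual can grow when columns or rows are selected.

\begin{definition}[Splitting]
A \emph{splitting} of $M$ consists of matrices $F,E$ with $M=F+E$, together with weight vectors $a,b$. Its \emph{cost} is $\|F[a,b]\|_F+k^\theta\|E\|_p$. We write $\kappa(M)$ for the infimum of the costs of all splittings of $M$.
\end{definition}

By \eqref{eq:holder} and the choice $F=0$, we have
\begin{equation}\label{eq:kappa}
\|M\|_p\le\kappa(M)\le k^\theta\|M\|_p .
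\end{equation}

\begin{algorithm}
\caption{Selecting $m$ columns and $m$ rows. The two selections use the same splitting and are otherwise made separately.}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\R^{n\times d}$, integers $k<m\le2k$, $p\in[1,2]$
\Ensure Columns $C$ of $A$, rows $R$ of $A$, and a middle factor $U$
\State $\ell\gets k+\lceil(m-k)/2\rceil$
\State $a,b\gets$ weight vectors that nearly minimize $\prod_{i\le\ell}\sigma_i(A[a,b])$ \Comment{Lemma \ref{lem:proxy}}
\State Define $B$ so that $B[a,b]$ is the rank-$(\ell-1)$ truncated SVD of $A[a,b]$
\State Find a splitting of $A-B$ of cost $O(\kappa(A-B))$ \Comment{Lemma \ref{lem:split}}
\State Find $X$ with at most $m$ nonzero rows, and weights in which $AX$ is close to $B$ \Comment{Claim \ref{claim:columns}}
\State Find $Y$ with at most $m$ nonzero columns, and weights in which $YA$ is close to $B$
\State $a,b\gets$ the average of the weights from the previous two lines
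\State $P,Q\gets$ orthogonal projections onto the column span of $(AX)[a,b]$ and the row span of $(YA)[a,b]$
\State Define $\widehat A$ by $\widehat A[a,b]=P\,B[a,b]\,Q$
\State $C,R\gets$ the columns of $A$ used by $X$ and the rows of $A$ used by $Y$
\State \Return $C$, $U=C^+\widehat AR^+$, $R$
\end{algorithmic}
\end{algorithm}

We first analyze the construction of $B$.

\begin{lemma}[A Substitute for the Optimum]\label{lem:proxy}
Let $1\le t\le k$. In deterministic polynomial time, one can find a matrix $B$ of rank less than $k+t$ such that
$$H(L-B)\le O\big((k/t)^{1/p}k^\theta\big)\cdot\OPT .$$
\end{lemma}
\begin{proof}
Let $\ell=k+t$ and $\Delta=A-L$. Let $a^*,b^*$ be the marginal weights of $\Delta$, so that $\|\Delta[a^*,b^*]\|_{S_q}\le2\,\OPT$ by Lemma \ref{lem:schur}. If $\rank(A)<\ell$, take $B=A$. Then $\rank(\Delta)\le3k$, and \eqref{eq:kyfan} gives the result. Otherwise, the function
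$$\Phi(a,b)=\sum_{i\le\ell}\ln\sigma_i(A[a,b])$$
is finite for all positive $a,b$.

\begin{claim}\label{claim:convex}
In deterministic polynomial time, one can find weight vectors $a,b$ such that $\Phi(a,b)\le\Phi(a',b')+2$ for all weight vectors $a',b'$.
\end{claim}
\begin{proof}
Scaling a weight vector up does not increase $\Phi$, so we may restrict to vectors with sum $1$. Write $a_i=e^{x_i}/\sum_he^{x_h}$ and $b_j=e^{y_j}/\sum_he^{y_h}$. In these coordinates, the objective is
$$\varphi(x,y)=\Phi(e^x,e^y)+\theta\ell\Big(\ln\sum_ie^{x_i}+\ln\sum_je^{y_j}\Big).$$

We check that $\varphi$ is convex. For a fixed matrix $K\neq 0$ and real diagonal matrices $D,D'$, the norm $\|e^{zD}Ke^{zD'}\|_\op$ depends only on $\mathrm{Re}\,z$. By the three lines theorem, its logarithm is convex in real $z$; this is the convexity of diagonal scaling from \cite{SO90}. Now $e^{\Phi(e^x,e^y)}$ is the operator norm of the $\ell$-th exterior power of $A[e^x,e^y]$. That exterior power is a fixed matrix, scaled on both sides by diagonal matrices whose logarithms are linear in $(x,y)$. So $\Phi(e^x,e^y)$ is convex on every line. The remaining terms of $\varphi$ are convex as well.

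By \eqref{eq:mix}, $\varphi$ is $O(\ell)$-Lipschitz. Also by \eqref{eq:mix}, mixing the uniform vectors into $a$ and $b$ with coefficient $1/(2\ell)$ increases $\Phi$ by at most $-\ell\ln(1-1/(2\ell))\le1$. It therefore suffices to minimize $\varphi$ to additive error $1$ on the box
$$[-\ln(2\ell n),0]^n\times[-\ln(2\ell d),0]^d .$$

One SVD gives a subgradient. Let $W_1,W_2$ hold $\ell$ leading left and right singular vectors at the current point. With these fixed, $\ln|\det(W_1^TA[a,b]W_2)|$ is a lower bound on $\varphi$ that is tight and differentiable at that point. Its gradient is thus a subgradient of the convex function $\varphi$. The projected subgradient method finishes in $O(\ell^2(n+d)\log^2(2\ell nd))$ steps.
\end{proof}

Take $a,b$ from the claim and write $\sigma_i=\sigma_i(A[a,b])$. Let $B[a,b]$ be the rank-$(\ell-1)$ truncated SVD of $A[a,b]$, so that $\|(A-B)[a,b]\|_\op=\sigma_\ell$.

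To bound $\sigma_\ell$, put $\delta=t/(2k)\le1/2$ and $(a',b')=(1-\delta)(a,b)+\delta(a^*,b^*)$. By \eqref{eq:mix},
$$\sigma_i(A[a',b'])\le e^{2\delta}\sigma_i\qquad(1\le i\le k).$$
Since $\rank(L)\le k$, Weyl's inequality together with \eqref{eq:mix} and \eqref{eq:kyfan} gives
$$\sigma_{k+j}(A[a',b'])\le\sigma_j(\Delta[a',b'])\le2\delta^{-2\theta}j^{-1/q}\,\OPT\qquad(1\le j\le t).$$
Substitute these bounds into Claim \ref{claim:convex} and cancel $\sigma_1\cdots\sigma_k$. Since $2\delta k=t$, we get
$$\sigma_\ell^t\le\prod_{j=1}^t\sigma_{k+j}\le e^{2+t}\big(2\delta^{-2\theta}\OPT\big)^t(t!)^{-1/q}.$$
Using $t!\ge(t/e)^t$, we conclude that
$$\sigma_\ell\le O\big((k/t)^{2\theta}t^{-1/q}\big)\OPT=O\big((k/t)^{1/p}k^{-1/q}\big)\OPT .$$

Finally, let $(\bar a,\bar b)$ be the average of $(a,b)$ and $(a^*,b^*)$. The matrix $L-B=(A-B)-\Delta$ has rank at most $3k$. Hence
$$\|(L-B)[\bar a,\bar b]\|_F\le\|(A-B)[\bar a,\bar b]\|_{(3k)}+\|\Delta[\bar a,\bar b]\|_{(3k)}\le2\sqrt{3k}\,\sigma_\ell+4(3k)^\theta\OPT .$$
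The lemma follows because $1/2-1/q=\theta$.
\end{proof}

Lemma \ref{lem:proxy} shows that $A-B=(L-B)+(A-L)$ has a cheap splitting, but this splitting depends on $L$. The next lemma finds a comparable one from $A-B$ alone.

\begin{lemma}[Computing a Splitting]\label{lem:split}
Given $M\in\R^{n\times d}$, one can find a splitting of $M$ of cost $O(\kappa(M))$ in deterministic time $\poly(ndk)$.
\end{lemma}
\begin{proof}
Assume $M\ne0$. We run the procedure below for each guess $g=2^h\|M\|_p$, where $h$ is an integer with $1\le h\le2+\log_2k$, and return the cheapest splitting found. By \eqref{eq:kappa}, some guess satisfies $\kappa(M)<g\le2\kappa(M)$. For a given guess, rescale $M$ so that $g=k^\theta$. Then $\|M\|_p^p\le k$.

For $x\in\R$ and $w>0$, define
$$\lambda(x,w)=\min\big\{|x|^p,\ x^2(kw)^{-2\theta}\big\}.$$
This function is nonincreasing in $w$, and $\lambda(x,w/2)\le2\lambda(x,w)$. It is nondecreasing in $|x|$, and $\lambda(2x,w)\le4\lambda(x,w)$. Therefore
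\begin{equation}\label{eq:quasi}
\lambda(x+y,w)\le4\lambda(x,w)+4\lambda(y,w).
\end{equation}

We maintain $u_i=2^{x_i}/n$ and $v_j=2^{y_j}/d$, where $x_i,y_j$ are nonnegative integers that start at $0$. The \emph{load} of row $i$ is $\rho_i=\sum_j\lambda(M_{ij},u_iv_j)$. Column loads are defined in the same way. We apply the following moves, and their analogues for columns, one at a time until none is available:
\begin{itemize}
\item If $\rho_i\ge2u_i$, double $u_i$.
\item If $x_i>0$ and $\rho_i\le u_i/8$, halve $u_i$.
\end{itemize}

\begin{claim}
For every guess, the procedure stops after $\poly(ndk)$ moves.
\end{claim}
\begin{proof}
Every load is at most $\|M\|_p^p\le k$, so $u_i,v_j\le k$ throughout. Thus $x_i+y_j\le T:=\lceil\log_2(k^2nd)\rceil$. Consider the potential
$$\Psi=\sum_iu_i+\sum_jv_j+\sum_{i,j}\ \sum_{h=x_i+y_j}^{T}\lambda\Big(M_{ij},\frac{2^h}{nd}\Big).$$
It is nonnegative, and initially at most $2+(T+1)k$. Doubling $u_i$ changes $\Psi$ by $u_i-\rho_i\le-u_i$. Halving $u_i$ changes $\Psi$ by at most $-u_i/2+2\rho_i\le-u_i/4$. The same holds for columns. So each move lowers $\Psi$ by at least $1/(4\max(n,d))$.
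\end{proof}

\begin{claim}
If $\kappa(M)<g$, then at termination $\Lambda:=\sum_{i,j}\lambda(M_{ij},u_iv_j)\le12$, and $\sum_iu_i$ and $\sum_jv_j$ are at most $97$.
\end{claim}
\begin{proof}
There is a splitting $(F^*,E^*,a^*,b^*)$ with $\|F^*[a^*,b^*]\|_F\le k^\theta$ and $\|E^*\|_p\le1$. By \eqref{eq:quasi},
$$\sum_{i,j}\lambda(M_{ij},a_i^*b_j^*)\le4k^{-2\theta}\|F^*[a^*,b^*]\|_F^2+4\|E^*\|_p^p\le8 .$$
At termination, $\rho_i<2u_i$ for every $i$. Hence the rows with $u_i<a_i^*$ have total load at most $2$. Likewise, the columns with $v_j<b_j^*$ have total load at most $2$. Every remaining entry has $u_iv_j\ge a_i^*b_j^*$, so those entries contribute at most $8$. This proves $\Lambda\le12$.

Since no halving move is available, $u_i\le1/n+8\rho_i$. Summing gives $\sum_iu_i\le1+8\Lambda\le97$. The same argument applies to $v$.
\end{proof}

Put the entry $M_{ij}$ into $E$ if the first term attains the minimum in $\lambda(M_{ij},u_iv_j)$, and into $F$ otherwise. Then
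$$\|E\|_p^p+k^{-2\theta}\|F[u,v]\|_F^2=\Lambda .$$
Let $a,b$ be $u,v$ normalized to have sum $1$. For the correct guess, $\|F[a,b]\|_F\le97\|F[u,v]\|_F$. The cost is then $O(k^\theta)=O(g)=O(\kappa(M))$.
\end{proof}

We now turn a splitting into a CUR decomposition. No further power of $k$ is lost in this step.

\begin{lemma}[From a Splitting to a CUR Decomposition]\label{lem:cur}
Let $B$ be a given matrix of rank $r<m\le2k$. Lines 4--11 of Algorithm \ref{alg:main} run in deterministic polynomial time. They return at most $m$ columns $C$, at most $m$ rows $R$, and a matrix $U$ of rank at most $r$, such that
$$\|A-CUR\|_p\le O\Big(\frac{m}{m-r}\Big)\kappa(A-B).$$
\end{lemma}
\begin{proof}
If $r=0$, take $U=0$ and use \eqref{eq:kappa}. So assume $r\ge1$, and let $\gamma=1-\sqrt{r/m}\ge(m-r)/(2m)$. By Lemma \ref{lem:split}, we have a splitting $(F,E,a,b)$ of $A-B$ of cost $\kappa_0=O(\kappa(A-B))$.

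\begin{claim}\label{claim:columns}
One can compute $X\in\R^{d\times d}$ with at most $m$ nonzero rows, and weight vectors $a',b'$, such that $\|(AX-B)[a',b']\|_F=O(\kappa_0/\gamma)$.
\end{claim}
\begin{proof}
Let $\mu=\|E\|_p^p$, and let $b'$ be the average of $b$ and the column marginal weights of $E$. Put $G=F[a,b']$. Then
$$\|G\|_F\le2\kappa_0\qquad\text{and}\qquad\|E_j\|_p^p\le4\mu b_j'\quad\text{for all }j.$$
Let the rows of $V\in\R^{r\times d}$ be an orthonormal basis for the row span of $BD_{b'}^{-\theta}$. Apply Lemma \ref{lem:bdm} with
$$c_j=b'_j+\|G_j\|_2^2/\|G\|_F^2,$$
omitting the second term if $G=0$. Since $\sum_jc_j\le2$, the resulting vector $s$ satisfies
\begin{equation}\label{eq:costs}
\sum_js_jb_j'\le2,\qquad\|GD_s^{1/2}\|_F^2\le2\|G\|_F^2 .
\end{equation}
With $Z$ as in \eqref{eq:Z}, set
$$X=D_{b'}^{-\theta}D_s^{1/2}ZVD_{b'}^{\theta}.$$
Its nonzero rows are indexed by a subset of the support of $s$. By \eqref{eq:Z} we have $BX=B$, and so $AX-B=FX+EX$.

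For the first term, \eqref{eq:Z} and \eqref{eq:costs} give
$$\|(FX)[a,b']\|_F=\|GD_s^{1/2}ZV\|_F\le2\sqrt2\,\kappa_0/\gamma .$$

For the second term, we may assume $\mu>0$. We choose new row weights, adapted to the columns that were selected. Let $N$ be the matrix with columns $s_j^{1/p}E_j$, for $j$ in the support of $s$, and let $\hat a$ be its row marginal weights. By \eqref{eq:costs}, $\|N\|_p^p\le8\mu$. Thus Lemma \ref{lem:schur} applies to $N$ with
$$\nu=16\mu,\qquad u_i=\nu\hat a_i,\qquad v_j=\nu s_jb_j'.$$
Since $1/p-\theta=1/2$, the matrix $\nu^{2\theta}N[u,v]$ equals $E[\hat a,b']D_s^{1/2}$, apart from zero columns. Therefore
$$\big\|E[\hat a,b']D_s^{1/2}\big\|_{S_q}\le\nu^{2\theta+1/q}=\nu^{1/p}\le16\|E\|_p .$$
The matrix $(EX)[\hat a,b']=E[\hat a,b']D_s^{1/2}ZV$ has rank at most $r\le2k$. By \eqref{eq:kyfan},
$$\|(EX)[\hat a,b']\|_F\le16(2k)^\theta\|E\|_p/\gamma=O(\kappa_0/\gamma).$$
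Taking $a'=(a+\hat a)/2$ and using \eqref{eq:mix} proves the claim.
\end{proof}

Applied to the transposed matrices, the claim gives $Y\in\R^{n\times n}$ with at most $m$ nonzero columns, and weights in which $YA-B$ satisfies the same bound. Let $(\bar a,\bar b)$ be the average of the two pairs of weights, and write $\widetilde M=M[\bar a,\bar b]$. By \eqref{eq:mix},
$$\|\widetilde{AX}-\widetilde B\|_F+\|\widetilde{YA}-\widetilde B\|_F=O(\kappa_0/\gamma).$$
Let $P$ and $Q$ be the orthogonal projections onto the column span of $\widetilde{AX}$ and the row span of $\widetilde{YA}$. As in the usual analysis of Frobenius norm CUR,
\begin{equation}\label{eq:PQ}
\widetilde B-P\widetilde BQ=(I-P)(\widetilde B-\widetilde{AX})+P(\widetilde B-\widetilde{YA})(I-Q).
\end{equation}
Define $\widehat A$ by $\widehat A[\bar a,\bar b]=P\widetilde BQ$. By \eqref{eq:PQ}, $H(B-\widehat A)=O(\kappa_0/\gamma)$. Then \eqref{eq:holder} and \eqref{eq:kappa} give
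$$\|A-\widehat A\|_p\le\|A-B\|_p+\|B-\widehat A\|_p=O(\kappa_0/\gamma).$$
The columns of $\widehat A$ lie in the column span of $AX$, and hence in that of $C$. Similarly, its rows lie in the row span of $R$. So $U=C^+\widehat AR^+$ satisfies $CUR=\widehat A$ and $\rank(U)\le\rank(\widehat A)\le r$.
\end{proof}

\begin{theorem}[Correctness and Running Time of Algorithm \ref{alg:main}]\label{thm:main}
Let $A\in\R^{n\times d}$ and $1\le p\le2$. Let $k<m\le2k$ be positive integers, and put $\eps=(m-k)/k$. Algorithm \ref{alg:main} is deterministic and runs in time $\poly(ndk)$. It returns at most $m$ columns $C$ of $A$, at most $m$ rows $R$ of $A$, and a matrix $U$, such that
$$\|A-CUR\|_p\le O\big(\eps^{-1-1/p}\,k^{1/p-1/2}\big)\min_{\rank(L)\le k}\|A-L\|_p .$$
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:proxy} with $t=\lceil(m-k)/2\rceil\ge\eps k/2$. Splitting $A-B$ as $(L-B)+(A-L)$ shows that
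$$\kappa(A-B)\le H(L-B)+k^\theta\OPT=O(\eps^{-1/p}k^\theta)\OPT .$$
The rank $r$ of $B$ is at most $k+t-1$. So $m-r\ge\eps k/2$, and $m/(m-r)\le4/\eps$. Lemma \ref{lem:cur} completes the proof.
\end{proof}

\begin{remark}\label{rem:blackbox}
Lemma \ref{lem:cur} can also be applied to the output of any other algorithm. By \eqref{eq:kappa}, it converts any $B$ of rank at most $k$ into a CUR decomposition with $2k$ columns, $2k$ rows, $\rank(U)\le k$, and error $O(k^\theta)\|A-B\|_p$.
\end{remark}

\section{A Middle Factor of Rank $k$ in FPT Time}\label{sec:rankk}

\subsection{Preliminaries: Subspace Embeddings Preserve $H$}

\begin{lemma}[Lewis Weight Sampling, from \cite{CP15}]\label{lem:cp}
Let $1\le p\le2$. Given an $r$-dimensional subspace of $\R^n$, one can sample in polynomial time a matrix $S$ with $\Ot(r)$ rows such that, with probability at least $9/10$, $\|Sy\|_p=\Theta(\|y\|_p)$ for all $y$ in the subspace.
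\end{lemma}

For a matrix $B$, let $\mathcal M(B)$ be the space of matrices whose columns lie in the column span of $B$ and whose rows lie in the row span of $B$.

\begin{lemma}\label{lem:Hembed}
Suppose $S_1$ and $S_2$ satisfy the conclusion of Lemma \ref{lem:cp} for the column span and the row span of $B$, respectively. Then $M\mapsto S_1MS_2^T$ is a rank-preserving linear bijection from $\mathcal M(B)$ to $\mathcal M(S_1BS_2^T)$. Moreover, $H(S_1MS_2^T)=\Theta(H(M))$ for all $M\in\mathcal M(B)$.
\end{lemma}
\begin{proof}
The first statement holds because $S_1$ and $S_2$ are injective on the two spans.

For the second, let $W$ be any matrix and let $g$ be a standard Gaussian vector. Then
$$\inf_a\|D_a^{-\theta}W\|_F=\Big(\sum_i\|W^i\|_2^p\Big)^{1/p}=\Big(\frac{\mathbb E\|Wg\|_p^p}{\mathbb E|g_1|^p}\Big)^{1/p},$$
where $a$ ranges over weight vectors. In the first equality, H\"older's inequality gives the lower bound, and it is approached as $a_i$ becomes proportional to $\|W^i\|_2^p$.

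Fix $b$ and take $W=MD_b^{-\theta}$. The vector $Wg$ always lies in the column span of $B$. So replacing $W$ by $S_1W$ changes the last expression by at most a constant factor. Taking the infimum over $b$ gives $H(S_1M)=\Theta(H(M))$. The rows of $S_1M$ lie in the row span of $B$, so the same argument applies to $(S_1M)^T$ and $S_2$.
\end{proof}

\subsection{Algorithm and Analysis}

Once the weights are fixed, the best rank-$k$ approximation is given by the SVD. Lemma \ref{lem:Hembed} leaves only $\Ot(k)$ weights to choose, and we can afford to enumerate them.

\begin{theorem}[Rank-$k$ CUR Decomposition]\label{thm:rankk}
Let $A\in\R^{n\times d}$ and $1\le p\le2$. There is a randomized algorithm with running time $2^{\Ot(k)}+\poly(nd)$ that, with probability at least $4/5$, returns at most $2k$ columns $C$, at most $2k$ rows $R$, and a matrix $U$ of rank at most $k$, such that
$$\|A-CUR\|_p\le O(k^{1/p-1/2})\cdot\OPT .$$
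\end{theorem}
\begin{proof}
For a matrix $M$, define
$$\tau(M)=\inf_{\rank(M')\le k}H(M-M')=\inf_{a,b}\Big(\sum_{i>k}\sigma_i(M[a,b])^2\Big)^{1/2}.$$
For fixed weights, an optimal $M'$ is obtained by truncating the SVD of $M[a,b]$ and undoing the scaling. That matrix lies in $\mathcal M(M)$, so the first infimum may be restricted to $\mathcal M(M)$.

Compute $B$ by Lemma \ref{lem:proxy} with $t=k$. Then $\tau(B)\le H(L-B)=O(k^\theta)\OPT$. Sample $S_1$ and $S_2$ by Lemma \ref{lem:cp}, each with $N=\Ot(k)$ rows. Both succeed with probability at least $4/5$, and we assume they do. Let $B'=S_1BS_2^T$. By Lemma \ref{lem:Hembed}, $\tau(B')=O(\tau(B))$.

Enumerate all pairs of weight vectors in $\R^N$ whose entries are integer multiples of $1/(2N)$. There are $\binom{2N}{N}^2\le16^N$ such pairs. For each pair $a,b$, compute the rank-$k$ truncated SVD of $B'[a,b]$. Keep the pair with the smallest Frobenius error, and let $L'\in\mathcal M(B')$ be its truncation with the scaling undone.

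If $a\in\R^N$ is any weight vector, then $(\lceil Na_i\rceil/(2N))_i$ is one of the enumerated vectors and is at least $a/2$. So \eqref{eq:mix} gives $H(B'-L')\le2\tau(B')$.

By solving a linear system, find the matrix $L_0\in\mathcal M(B)$ with $S_1L_0S_2^T=L'$. By Lemma \ref{lem:Hembed}, $\rank(L_0)\le k$ and $H(B-L_0)=O(k^\theta)\OPT$. Therefore
$$\kappa(A-L_0)\le H(L-L_0)+k^\theta\OPT\le2H(L-B)+2H(B-L_0)+k^\theta\OPT=O(k^\theta)\OPT .$$
Now apply Lemma \ref{lem:cur} to $L_0$ with $m=2k$. The enumeration takes time $2^{O(N)}$, and every other step takes polynomial time.
\end{proof}

\appendix
\section{Existence of Optimal CUR Decompositions for All $p$}\label{app:large}

\begin{theorem}[Existence of a Good CUR Decomposition]\label{thm:allp}
Let $1\le p\le\infty$. Every $A\in\R^{n\times d}$ has at most $2k$ columns $C$ and at most $2k$ rows $R$ such that, for some $U$ of rank at most $k$,
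$$\|A-CUR\|_p\le O(k^{|1/p-1/2|})\cdot\OPT .$$
\end{theorem}
\begin{proof}
For $p\le2$, apply Remark \ref{rem:blackbox} with $B=L$. So let $p>2$, and put $\theta=1/2-1/p$ and $1/q=1-1/p=1/2+\theta$. Let $L$ be optimal, $r=\rank(L)$ and $E=A-L$. The cases $r=0$ and $E=0$ are trivial, and we exclude them.

Here the weights will come from a dual certificate, so we need an estimate that holds for all weights at once. As in \cite{WY23}, we begin by rescaling the columns by Lewis weights.

\begin{claim}
There is a matrix $X$ of rank at most $k$, with at most $2k$ nonzero rows, such that for all weight vectors $a,b$,
$$\|D_a^\theta(AX-L)D_b^\theta\|_{S_q}=O(k^\theta)\|E\|_p .$$
\end{claim}
\begin{proof}
Let the rows of $V_0$ be a basis for the row span of $L$. Choose $w\in\R^d$ to maximize $\ln\det(V_0D_w^{2\theta}V_0^T)$, subject to $w_j\ge1/d$ and $\sum_jw_j=r+1$. Let the rows of $V$ be an orthonormal basis for the row span of $LD_w^\theta$.

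The $j$-th partial derivative of the objective is $2\theta\|V_j\|_2^2/w_j$. By optimality, there is a number $\beta$ with $\|V_j\|_2^2\le\beta w_j$ for all $j$, with equality whenever $w_j>1/d$. The indices with $w_j>1/d$ have total weight at least $r$, while $\sum_j\|V_j\|_2^2=r$. Hence $\beta\le1$, and $\|V_j\|_2^2\le w_j$ for all $j$.

Apply Lemma \ref{lem:bdm} with $m=2k$ and
$$c_j=\frac{w_j}{r+1}+\frac{\|E_j\|_p^p}{\|E\|_p^p},$$
omitting the second term if $p=\infty$. Then $\sum_js_jw_j\le4k$. For finite $p$, we also have $\sum_js_j\|E_j\|_p^p\le2\|E\|_p^p$. With $Z$ as in \eqref{eq:Z}, let $X=D_w^\theta D_s^{1/2}ZVD_w^{-\theta}$. Then $LX=L$, so
$$D_a^\theta(AX-L)D_b^\theta=\big(D_a^\theta ED_w^\theta D_s^{1/2}\big)\,Z\,\big(VD^\theta\big),\qquad\text{where }D=D_bD_w^{-1}.$$

The first factor has entries $(a_is_jw_j)^\theta\cdot s_j^{1/p}E_{ij}$. By H\"older's inequality, its Frobenius norm is at most $(4k)^\theta2^{1/p}\|E\|_p$. The second factor has operator norm $O(1)$. For the third factor,
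$$\|VD^\theta\|_{S_{1/\theta}}^{1/\theta}=\tr\big((VD^{2\theta}V^T)^{1/(2\theta)}\big)\le\tr(VDV^T)=\sum_j\frac{b_j}{w_j}\|V_j\|_2^2\le1 .$$
The first inequality is Jensen's inequality for the convex function $x^{1/(2\theta)}$. It is applied to each vector $y$ of an orthonormal eigenbasis of $VD^{2\theta}V^T$, using $\sum_j(y^TV_j)^2=1$. Since $1/q=1/2+\theta$, H\"older's inequality for Schatten norms proves the claim.
\end{proof}

Obtain $Y$ by applying the claim to the transposed matrices. Let $\mathcal L$ be the space of matrices whose columns lie in the column span of $AX$ and whose rows lie in the row span of $YA$. Every member of $\mathcal L$ is a CUR decomposition of the required kind. It thus suffices to bound the $\ell_p$ distance from $L$ to $\mathcal L$.

By duality, this distance equals $\langle W,L\rangle$ for some $W$ orthogonal to $\mathcal L$ with $\|W\|_q\le1$. Apply Lemma \ref{lem:schur} to $W$, with the roles of $p$ and $q$ exchanged. It gives weight vectors $a,b$ such that $K=D_a^{-\theta}WD_b^{-\theta}$ satisfies $\|K\|_{S_p}\le2$.

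Write $\widetilde M=D_a^\theta MD_b^\theta$. Let $P$ and $Q$ be the orthogonal projections onto the column span of $\widetilde{AX}$ and the row span of $\widetilde{YA}$. The matrix $D_a^{-\theta}P\widetilde LQD_b^{-\theta}$ lies in $\mathcal L$, so $\langle K,P\widetilde LQ\rangle=0$. Using the identity \eqref{eq:PQ} with $L$ in place of $B$, we obtain
$$\langle W,L\rangle=\langle K,\widetilde L-P\widetilde LQ\rangle\le2\|\widetilde L-\widetilde{AX}\|_{S_q}+2\|\widetilde L-\widetilde{YA}\|_{S_q}=O(k^\theta)\|E\|_p .$$
The triangle inequality completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{app:lower}

The lower bounds of \cite{SWZ17,MW21} stack a Gaussian matrix on an identity matrix. We keep this shape, but replace the Gaussian block by a large multiple of DeVore's nearly orthogonal vectors \cite{DeV07}. The Gram matrix of these vectors is a low rank approximation of the identity, a fact also used in \cite{Ull26}.

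\begin{theorem}[Lower Bound for Column Subsets]\label{thm:lower}
Let $1\le p\le\infty$. Let $k\ge4$, $c\ge1$ and $k\le m\le k^c$ be integers. There is a matrix $A$ with $\OPT>0$ such that every set $C$ of at most $m$ of its columns satisfies
$$\min_X\|A-CX\|_p\ge\frac{\sqrt k}{32c\,m^{\min(1/p,\,1-1/p)}}\cdot\OPT .$$
\end{theorem}
\begin{proof}
By Bertrand's postulate, there is a prime $\ell$ with $\sqrt k/2\le\ell\le\sqrt k$. To each polynomial of degree at most $4c$ over $\mathbb F_\ell$, associate $\ell^{-1/2}$ times the indicator vector of its graph in $\mathbb F_\ell^2$. These are unit vectors. Two distinct polynomials agree in at most $4c$ points, so the inner products lie in $[0,\eta]$, where $\eta=8c/\sqrt k$. Since $k\le4\ell^2\le\ell^4$, there are $\ell^{4c+1}\ge2m$ polynomials. Let $V$ have $2m$ of the associated vectors as its columns. For a sufficiently large number $T$, set
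$$A=\begin{pmatrix}TV\\ I_{2m}\end{pmatrix}.$$
This matrix has rank $2m>k$, so $\OPT>0$. Replacing the lower block by $0$ or by $V^TV$ gives a matrix of rank at most $k$. Hence
\begin{equation}\label{eq:optub}
\OPT\le(2m)^{1/p}\qquad\text{and}\qquad\OPT\le\eta(2m)^{2/p}.
\end{equation}

Let $J$ index the chosen columns. Fix $j\notin J$ and a coefficient vector $x$ supported on $J$. The lower block shows that $\|Ax-A_j\|_p\ge\max(1,\|x\|_p)$.

If $\|Vx-V_j\|_2\le1/2$, then $1/2\le\langle V_j,Vx\rangle\le\eta\|x\|_1$, and so $\|x\|_p\ge m^{1/p-1}/(2\eta)$. Otherwise, the upper block contributes error at least $T/(2\sqrt k)$, which exceeds $m^{1/p-1}/(2\eta)$ for large $T$.

At least $m$ columns lie outside $J$. Therefore
$$\min_X\|A-CX\|_p\ge m^{1/p}\max\Big(\frac{m^{1/p-1}}{2\eta},\,1\Big).$$
Dividing the two terms by the respective bounds in \eqref{eq:optub} gives the ratios $m^{1/p-1}/(4\eta)$ and $m^{-1/p}/(4\eta)$, or better. The larger of these is the stated bound.
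\end{proof}

\begin{remark}
For $m=O(k)$, the bound is $\Omega(k^{|1/p-1/2|})$. Every CUR decomposition has the form $CX$. So Theorem \ref{thm:main} for fixed $\eps$, Theorem \ref{thm:rankk} and Theorem \ref{thm:allp} are all tight up to constant factors. For $p=1$, the factor $\Omega(\sqrt k)$ persists for any fixed polynomial number of columns. We do not claim that the dependence on $\eps$ in Theorem \ref{thm:main} is optimal.
\end{remark}

\end{document}
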